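# Certified defences can hurt generalisation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Certified defences train on a convex relaxation of the adversarial loss, and the slack in this relaxation can harm the trained model. De Bartolomeis, Clarysse, Yang and Sanyal made this precise for a one-neuron network under signal-directed perturbations: after one gradient step, the convex outer adversarial polytope has higher robust risk than adversarial training. Their proof uses truncated Gaussian moments and Taylor bounds on the exponential and error functions. In this paper, we replace these computations with one change of variables and a four-line chain of inequalities. The argument needs a weaker assumption on the initialisation, and it applies to every perturbation budget below the margin of the data.

## 1 Introduction

Small perturbations of the input can change the prediction of a neural network. Given a set $\mathcal B_\epsilon(x)$ of allowed perturbations of $x$, one therefore wants a classifier $f_\theta$ with small robust risk

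$$\mathbf R_\epsilon(\theta):=\mathbb P_{(x,y)}\big[\exists z\in\mathcal B_\epsilon(x): y\ne\operatorname{sgn}f_\theta(z)\big].\tag{1}$$

Adversarial training (AT) [4, 6] pursues this goal by training on worst-case inputs. Certified defences, such as the convex outer adversarial polytope (COAP) [8], train on a tractable upper bound on the worst-case loss.

The main theorem of De Bartolomeis et al. [1, Theorem 4.2] gives a setting in which the second choice is provably worse. We prove this theorem by a simpler route. Instead of estimating the average of per-sample gradients, we average the difference of the two losses, rescale, and differentiate last. The paper contributes the following:

- In Section 2, we explain the theorem through the way the relaxation error scales with the signal weight.
- In Section 3, we state a result that contains [1, Theorem 4.2]. It extends the range of budgets from $\frac23\gamma<\epsilon<\gamma$ to $0<\epsilon<\gamma$, where $\gamma$ is the margin.
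- In Appendix A, we prove this result from the definitions, without using any result of [1].

### 1.1 Related work

**The original proof** The only earlier proof we know is that of [1]. It shows that the robust risk decreases in the signal weight, and it identifies the samples on which AT and COAP differ. We keep these two observations and reprove them as Lemma A.1 and Proposition A.1. The difficult part is the sign of the expected gradient difference. For this, [1] bounds the sigmoid by constants and evaluates two moments of a truncated normal. Three auxiliary lemmas then reduce the resulting ratio of Gaussian densities and distribution functions to a rational function, whose sign is analysed. None of these steps is needed here.

**Looseness of convex relaxations** COAP is due to Wong and Kolter [8]. Salman et al. [7] study the limits of relaxing each ReLU separately, and Zhu et al. [9] use indicators of the relaxation gap as regularisers. A follow-up to [1] links the error gap between certified and adversarial training to unstable neurons through experiments [2]. The data distribution we use appears in Clarysse et al. [3].

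**Integral inequalities** Twice, we bound an integral by freezing a monotone weight at the point where the other factor changes sign. This is a classical way to prove Chebyshev's inequality for similarly ordered functions, for which see [5].

## 2 Intuition: the relaxation penalises the signal weight

This section is informal and is not used in the proof. The COAP loss is the AT loss plus a penalty. The penalty is paid by positive examples whose pre-activation lies in a window around zero. Increasing the signal weight $t$ has three effects:

1. The window widens in proportion to $t$.
2. The penalty at each relative position in the window grows at least in proportion to $t$, because the loss is convex.
3. The Gaussian density at that position decreases. At $w$ standard deviations from the mean, its logarithmic derivative is $-w^2/t$.

The three logarithmic derivatives sum to at least $(2-w^2)/t$. We therefore expect the penalty to increase with $t$ when $w^2$ averages less than $2$ over the window. In that case COAP learns a smaller signal weight than AT. This condition on the average is exactly the assumption of our theorem.

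## 3 Theoretical results for a one-neuron network

We work in the setting of [1, Section 4 and Appendix B]. We write $r^+=\max(r,0)$, and $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Data and threat model** The label $y$ is uniform on $\{-1,+1\}$. The input is $x=[\gamma y;\tilde x]$, where $\gamma>0$ and $\tilde x\sim\mathcal N(0,\sigma^2I_{d-1})$ is independent of $y$. The adversary may move only the first coordinate:

$$\mathcal B_\epsilon(x)=\{x+\beta e_1:|\beta|\le\epsilon\}.$$

**One-neuron neural network** The classifier is $f_\theta(x)=a(\theta^\top x)^++b$, and only $\theta_1$ is trained. As in [1, Appendix B.3], we take $a>0>b$, and $\theta_1>0$ at initialisation. Appendix B explains why these sign conventions must be read as part of the theorem.

### 3.1 Certified defences for one neuron

Over $\mathcal B_\epsilon(x)$, the pre-activation ranges between

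$$\ell=\theta^\top x-\epsilon|\theta_1|\qquad\text{and}\qquad u=\theta^\top x+\epsilon|\theta_1|.$$

AT uses the exact worst-case margin $J=\min_{z\in\mathcal B_\epsilon(x)}yf_\theta(z)$. COAP uses the dual objective at the feasible point chosen in [8] and [1]. For one neuron, its definition reads

$$\widetilde J=yb-\nu\,\theta^\top x-\epsilon|\nu\theta_1|+\mathbf 1\{\ell<0<u\}\,\ell\,\nu^+,\qquad \nu=-ay\lambda,\tag{2}$$

where $\lambda=0$ if $u\le0$, $\lambda=1$ if $\ell\ge0$, and $\lambda=u/(u-\ell)$ if $\ell<0<u$.

**One-step gradient descent** Let $L(r)=\log(1+e^{-r})$ be the binary cross-entropy loss as a function of the margin. As in [1], each method takes one population gradient step from the same $\theta$, with the same step size $\eta>0$:

$$\bar\theta_1=\theta_1-\eta\,\mathbb E\big[\partial_{\theta_1}L(J)\big]\quad\text{(AT)},\qquad\tilde\theta_1=\theta_1-\eta\,\mathbb E\big[\partial_{\theta_1}L(\widetilde J)\big]\quad\text{(COAP)}.$$

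The other coordinates do not change.

### 3.2 The relaxation hurts generalisation at every budget below the margin

Let $s=\sigma\|\theta_{2:d}\|_2$, and let $\rho=s/|\theta_1|$ at initialisation.

**Theorem 3.1.** *Let $0<\epsilon<\gamma$ and assume that*

$$2\rho^2>\gamma^2+\frac{\epsilon^2}{3}.\tag{3}$$

*Then $\mathbf R_\epsilon(\tilde\theta)>\mathbf R_\epsilon(\bar\theta)$ for every step size $\eta>0$.*

Theorem 4.2 of [1] has the same conclusion under the assumptions

$$\rho^2>\max\left(\frac{(7\epsilon-\gamma)(\gamma+\epsilon)^4}{4(\gamma^2-10\gamma\epsilon+13\epsilon^2)},\ \frac{(\gamma+\epsilon)^3}{12\epsilon}\right)\qquad\text{and}\qquad\frac23\gamma<\epsilon<\gamma.$$

It is a special case of Theorem 3.1, since the second entry of the maximum alone gives

$$2\rho^2>\frac{(\gamma+\epsilon)^3}{6\epsilon}=\gamma^2+\frac{\epsilon^2}{3}+\frac{(\gamma-\epsilon)^3}{6\epsilon}>\gamma^2+\frac{\epsilon^2}{3}.$$

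The last display in the proof of [1, Lemma C.3] leads to a first entry with $(\gamma+\epsilon)^3$ in place of the printed $(\gamma+\epsilon)^4$. We do not use the first entry, so Theorem 3.1 covers both versions.

## 4 Conclusions

We have given a short proof that one step of COAP yields higher robust risk than one step of AT in the model of [1]. The proof evaluates no Gaussian integral and approximates no special function. It also shows that the effect does not require a budget close to the margin: it occurs at every budget $0<\epsilon<\gamma$ once the signal weight is small relative to the noise.

## References

[1] Piersilvio De Bartolomeis, Jacob Clarysse, Fanny Yang, and Amartya Sanyal. Certified defences can hurt generalisation. Manuscript. See also *Certified defences hurt generalisation*, NeurIPS Workshops, 2022.

[2] Piersilvio De Bartolomeis, Jacob Clarysse, Amartya Sanyal, and Fanny Yang. How robust accuracy suffers from certified training with convex relaxations, 2023. arXiv:2306.06995.

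[3] Jacob Clarysse, Julia Hörrmann, and Fanny Yang. Why adversarial training can hurt robust accuracy, 2022. arXiv:2203.02006.

[4] Ian J. Goodfellow, Jonathon Shlens, and Christian Szegedy. Explaining and harnessing adversarial examples. In *ICLR*, 2015.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[6] Aleksander Madry, Aleksandar Makelov, Ludwig Schmidt, Dimitris Tsipras, and Adrian Vladu. Towards deep learning models resistant to adversarial attacks. In *ICLR*, 2018.

[7] Hadi Salman, Greg Yang, Huan Zhang, Cho-Jui Hsieh, and Pengchuan Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*, 2019.

[8] Eric Wong and J. Zico Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. In *ICML*, 2018.

[9] Chen Zhu, Renkun Ni, Ping-yeh Chiang, Hengduo Li, Furong Huang, and Tom Goldstein. Improving the tightness of convex relaxation bounds for training certifiably robust classifiers, 2020. arXiv:2002.09766.

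## A Proofs for the one-neuron network

We first show that a larger signal weight gives a smaller robust risk. We allow weights of either sign, because a long gradient step may cross zero.

**Lemma A.1.** *If $s>0$ and $0<\epsilon<\gamma$, then $\mathbf R_\epsilon(\theta)$ is strictly decreasing in $\theta_1\in\mathbb R$.*

*Proof.* Put $\tau=-b/a>0$. Then $f_\theta(z)$ has the same sign as $\theta^\top z-\tau$. Given $y$, the minimum of $y(\theta^\top z-\tau)$ over $\mathcal B_\epsilon(x)$ has law $\mathcal N(m-y\tau,s^2)$, where $m=\gamma\theta_1-\epsilon|\theta_1|$. Hence

$$\mathbf R_\epsilon(\theta)=\frac12\Phi\Big(\frac{\tau-m}{s}\Big)+\frac12\Phi\Big(\frac{-\tau-m}{s}\Big).$$

Since $\epsilon<\gamma$, the quantity $m$ is strictly increasing in $\theta_1$. □

### A.1 Adversarial training and the convex outer adversarial polytope

**Proposition A.1.** *If $y=1$ and $\ell<0<u$, then $J=b$ and $\widetilde J=b+au\ell/(u-\ell)$. In all other cases, $\widetilde J=J$.*

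*Proof.* For $y=1$, we have $J=b+a\ell^+$, while (2) gives $\widetilde J=b+a\lambda\ell$. For $y=-1$, we have $J=-b-au^+$, while (2) gives $\widetilde J=-b-a\lambda\big(u-\ell\,\mathbf 1\{\ell<0<u\}\big)$. Substituting the three values of $\lambda$ proves the claim. □

### A.2 Proof of Theorem 3.1

*Proof.* Write $t=\theta_1>0$ and $v=\theta^\top x/t$, so that $\ell=t(v-\epsilon)$ and $u=t(v+\epsilon)$. By Proposition A.1, the two margins differ only when $y=1$ and $|v|<\epsilon$. In that case

$$J=b,\qquad\widetilde J=b-q,\qquad q:=\frac{at(\epsilon^2-v^2)}{2\epsilon}.$$

**Reduction to the loss gap** Let $\Delta(t)=\mathbb E[L(\widetilde J)-L(J)]$. For a fixed sample, both margins are continuous and piecewise smooth in $t$, with slopes at most $a(\gamma+\epsilon)$ in absolute value. This is immediate for $J$, and where $\widetilde J\neq J$ the slope of $\widetilde J$ is $a(2\gamma v-v^2-\epsilon^2)/(2\epsilon)$ with $|v|<\epsilon$. Moreover, $|L'|\le1$, and the kinks $|v|=\epsilon$ have probability zero. Dominated convergence therefore gives

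$$\bar\theta_1-\tilde\theta_1=\eta\,\Delta'(t).$$

By Lemma A.1, it suffices to show that $\Delta'(t)>0$.

**The gap as an integral** Given $y=1$, the variable $v$ has density $\frac ts\phi(w)$, where $w=t(v-\gamma)/s$. Hence

$$\Delta(t)=\frac1{2s}\int_{-\epsilon}^{\epsilon}t\,h\,\phi(w)\,dv,\qquad h:=L(b-q)-L(b).$$

The interval does not depend on $t$, and the integrand is smooth in $(t,v)$. Since $L$ is strictly decreasing, $h$ is positive on $(-\epsilon,\epsilon)$, even in $v$, and decreasing in $|v|$. At fixed $v$, we have

$$t\,\partial_t\phi(w)=-w^2\phi(w)\qquad\text{and}\qquad t\,\partial_th=-qL'(b-q)\ge h,$$

where the inequality is the convexity of $L$.

**The sign of the derivative** Let $h_0$ be the value of $h$ at $v=\epsilon/\sqrt3$. Then

$$\begin{aligned}
2s\,\Delta'(t)&=\int_{-\epsilon}^{\epsilon}\big(h+t\,\partial_th-w^2h\big)\phi(w)\,dv\ \ge\ \int_{-\epsilon}^{\epsilon}h\,(2-w^2)\,\phi(w)\,dv\\
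&\overset{\text{(i)}}{\ge}\phi(\sqrt2)\int_{-\epsilon}^{\epsilon}h\,(2-w^2)\,dv\\
&\overset{\text{(ii)}}{>}\frac{\phi(\sqrt2)}{\rho^2}\int_{-\epsilon}^{\epsilon}h\,\Big(\frac{\epsilon^2}3-v^2\Big)\,dv\\
&\overset{\text{(iii)}}{\ge}\frac{\phi(\sqrt2)\,h_0}{\rho^2}\int_{-\epsilon}^{\epsilon}\Big(\frac{\epsilon^2}3-v^2\Big)\,dv=0.
\end{aligned}\tag{4}$$

The three marked steps hold for the following reasons.

- (i) The difference $\phi(w)-\phi(\sqrt2)$ has the same sign as $2-w^2$.
- (ii) By (3), $\rho^2(2-w^2)=2\rho^2-(v-\gamma)^2>\epsilon^2/3-v^2+2\gamma v$. The term $2\gamma v$ integrates to zero against the even function $h$.
- (iii) The difference $h-h_0$ has the same sign as $\epsilon^2/3-v^2$.

Thus $\Delta'(t)>0$, and the theorem follows. □

## B Remarks on the assumptions

These remarks are not needed for the proof.

**Sign conventions** Negating $x_1$, $y$, $a$, $b$ and $\theta_1$ together preserves the data distribution, both margins and the robust risk. Theorem 3.1 therefore also holds when $a<0<b$ and $\theta_1<0$. If $ab>0$, the sign of $f_\theta$ is constant and both risks equal $1/2$.

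Once $a>0>b$ is fixed, the condition $\theta_1>0$ cannot be dropped, either here or in [1]. By Proposition A.1, the loss gap of a positive example depends only on $|\theta_1|$ and $|\theta^\top x|$. The law of $|\theta^\top x|$ given $y=1$ is unchanged when $\theta_1$ is negated. So $\Delta$ is even and $\Delta'$ is odd, and for $\theta_1<0$ the conclusion is reversed.

**The threshold** Condition (3) is sharp in the limit of small budgets. Fix all parameters other than $\epsilon$, with $2\rho^2<\gamma^2$, and let $\epsilon\to0$. Uniformly on $|v|<\epsilon$, we have $q\to0$, hence $t\,\partial_th/h\to1$, and also $w^2\to\gamma^2/\rho^2>2$. The first integrand in (4) is then negative for all sufficiently small $\epsilon$, so COAP has strictly lower robust risk than AT.
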